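\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CS}{\mathcal{S}}

\begin{document}

\title{\textbf{\Large Error Bounds for Low Rank Smoothing Spline\\ via a Change of Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Truncating the eigensystem of the reproducing kernel makes smoothing splines affordable for large data. Xu and Wang (2019) bounded the $L_2$ error of this approximation through a perturbation analysis of the spline coefficients. In this paper we give a shorter proof. Once its tail is removed, the exact spline is itself a low rank spline, fitted to modified data. The error is therefore the low rank fit to the tail minus the tail, and one estimate for the size of a fit completes the proof. The resulting bounds imply the original ones and are finite for every rank. The same argument covers an approximate eigensystem.
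\end{abstract}

\section{Introduction}

Smoothing splines estimate a function by penalized least squares in a reproducing kernel Hilbert space (RKHS), leaving a finite dimensional subspace unpenalized \citep{wahba}. With $n$ observations, a general fit takes $O(n^3)$ operations. Large problems are therefore solved in a smaller space, and one would like to know how far the result is from the exact fit.

The smaller space can be chosen in several ways. \citet{kimgu} used a random subset of the representers. For thin-plate splines, \citet{wood} used the leading eigenvectors of the radial basis matrix, and \citet{bach} used a truncated Demmler--Reinsch basis, for which he proved the optimal rate of convergence. \citet{xw} used the first $K$ eigenfunctions of the reproducing kernel (RK).

Bounds on the distance to the exact fit are available for kernel ridge regression. \citet{cortes} obtained them from the resolvent identity, and \citet{wild} bounded the RKHS distance for the Nystr\"om method. That setting has no unpenalized subspace. For general smoothing splines the result is Theorem 1 of \citet{xw}, and theirs is the only proof of it that we know. It writes both sets of coefficients in closed form, applies the resolvent identity, diagonalizes two matrices, and estimates a product of seven factors. A second perturbation calculation treats the unpenalized coefficients, and an eigenfunction expansion converts the results to $L_2$ bounds.

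In this paper we replace the perturbation analysis by an exact identity. The truncation of the kernel is traded for a change of the data, after which it is enough to bound the size of one fit. The closed forms, the resolvent identity and the two diagonalizations are no longer needed, and each block of coefficients is bounded by one multiplication of the defining equation. We recover the theorem under its original assumptions and with its original constants. The proof also gives smaller constants that stay finite when the rank is low, where the original ones are infinite.

The ingredients are classical. The identity is a penalized form of the omitted variable formula of \citet{cochran}, and it can also be read as a backfitting equation \citep{buja}. Moving a matrix error to the right-hand side is a standard device in numerical linear algebra \citep[Chapter 7]{higham}. Our lemma is a finite dimensional case of the stability estimate for saddle point systems \citep{brezzi}, and we prove it directly. The passage from coefficients to $L_2$ norms by orthonormality and the Cauchy--Schwarz inequality is retained from \citet{xw}.

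Section \ref{sec:trunc} derives the identity and states the main theorem. Section \ref{sec:approx} treats an approximate eigensystem. The remaining steps of the proofs are in the appendices. The estimates themselves are unchanged, so we refer to \citet{xw} for simulations.

\section{Low Rank Approximation as a Change of Data}
\label{sec:trunc}

Section \ref{sec:model} fixes the setting, which is that of \citet{xw}. Section \ref{sec:identity} expresses the error as a spline fit, and Section \ref{sec:bounds} states the bounds.

\subsection{Smoothing spline and its linear system}
\label{sec:model}

Let $\CH=\CH_0\oplus\CH_1$ be an RKHS on $\CX$, where $\CH_0$ has basis $\phi_1,\ldots,\phi_p$ and $\CH_1$ has RK $R_1$. Given bounded linear functionals $\CL_1,\ldots,\CL_n$, write $\CL f=(\CL_1f,\ldots,\CL_nf)^\top$. For data $\bm y\in\mathbb{R}^n$ and $\lambda>0$, the smoothing spline $\hat f$ minimizes
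\begin{equation}
\|\bm y-\CL f\|^2+n\lambda\|P_1f\|_{\CH}^2
\label{eq:pls}
\end{equation}
over $\CH$, where $P_1$ projects onto $\CH_1$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_2$ for the norm of $L_2(\CX)$.

Let $\xi_i$ be the representer of $\CL_i$ in $\CH_1$, and put $\Sigma=\{\CL_i\xi_j\}_{i,j=1}^n$. The matrix $T=(\CL\phi_1,\ldots,\CL\phi_p)$ is assumed to have rank $p$. For a nonnegative definite matrix $M$ and a vector $\bm z$, we call
\begin{equation}
T\bm v+(M+n\lambda I)\bm u=\bm z,\qquad T^\top\bm u=\bm 0
\label{eq:system}
\end{equation}
the \emph{system $(M,\bm z)$}. It is square and nonsingular (take $\bm z=\bm 0$ in Lemma \ref{lem:size} below), so its solution $(\bm u,\bm v)$ is unique and linear in $\bm z$. The representer theorem \citep[Section 1.3]{wahba} states that $\hat f=\hat f_0+\hat f_1$ with
\begin{equation}
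\hat f_0=\sum_{\nu=1}^p d_\nu\phi_\nu,\qquad \hat f_1=\sum_{i=1}^n c_i\xi_i,
\label{eq:rep}
\end{equation}
where $(\bm c,\bm d)$ solves the system $(\Sigma,\bm y)$. If $n=p$, then $\bm c=\bm 0$, the fit does not depend on the kernel, and there is no approximation error. We therefore take $n>p$.

\subsection{The truncation error as a spline fit}
\label{sec:identity}

Let $\CX\subset\mathbb{R}^d$ be compact, and let $R_1$ be continuous with Mercer expansion
\[
R_1(x,x')=\sum_{k\ge1}\delta_k\Phi_k(x)\Phi_k(x'),\qquad \delta_1\ge\delta_2\ge\cdots,
\]
where the $\Phi_k$ are orthonormal in $L_2(\CX)$ and zero eigenvalues are omitted. The functions $\delta_k^{1/2}\Phi_k$ form an orthonormal basis of $\CH_1$ \citep[Section 1.1]{wahba}. Expanding the representers in this basis gives, for any $\bm u\in\mathbb{R}^n$,
\begin{equation}
\sum_{i=1}^n u_i\xi_i=\sum_{k\ge1}a_k(\bm u)\Phi_k,\qquad a_k(\bm u)=\delta_k\,\bm u^\top\CL\Phi_k .
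\label{eq:expand}
\end{equation}

The low rank estimate $\tilde f$ minimizes \eqref{eq:pls} over $\CH_0\oplus\mathrm{span}\{\Phi_1,\ldots,\Phi_K\}$. In this space the sum in \eqref{eq:expand} stops at $K$, and $\Sigma$ becomes $\tilde\Sigma=\sum_{k\le K}\delta_k(\CL\Phi_k)(\CL\Phi_k)^\top$. By \eqref{eq:rep}, the low rank fit to any data vector $\bm z$ has the components
\[
\CS_0\bm z=\sum_{\nu=1}^p v_\nu\phi_\nu,\qquad \CS_1\bm z=\sum_{k\le K}a_k(\bm u)\Phi_k,
\]
where $(\bm u,\bm v)$ solves the system $(\tilde\Sigma,\bm z)$. The maps $\CS_0$ and $\CS_1$ are linear, and $\tilde f=\tilde f_0+\tilde f_1$ with $\tilde f_j=\CS_j\bm y$.

Denote the tail of the exact spline and its observed values by
\[
g=\sum_{k>K}a_k(\bm c)\Phi_k,\qquad \bm r=\CL g=(\Sigma-\tilde\Sigma)\bm c .
\]
Moving $\bm r$ to the right-hand side of the system $(\Sigma,\bm y)$ shows that the same pair $(\bm c,\bm d)$ solves the system $(\tilde\Sigma,\bm y-\bm r)$. Hence $\hat f_0=\CS_0(\bm y-\bm r)$ and $\hat f_1-g=\CS_1(\bm y-\bm r)$, and by linearity
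\begin{equation}
\tilde f_0-\hat f_0=\CS_0\bm r,\qquad \tilde f_1-\hat f_1=\CS_1\bm r-g .
\label{eq:key}
\end{equation}
Thus the error is the low rank fit to the tail minus the tail.

\subsection{Error Bounds}
\label{sec:bounds}

Let $(Q_1~Q_2)$ be an orthogonal matrix whose first $p$ columns $Q_1$ span the column space of $T$, and let $A=T(T^\top T)^{-2}T^\top$. For a nonnegative definite $M$, let $\ell_1,\ldots,\ell_{n-p}$ be the eigenvalues of $Q_2^\top MQ_2$, and set
\begin{equation}
\mu(M)=n\lambda+\min_k\ell_k,\qquad B(M)=\sum_{k=1}^{n-p}\ell_k^{-2},
\qquad\text{so that}\quad \mu(M)^{-2}\le B(M).
\label{eq:mu}
\end{equation}
If some $\ell_k$ is zero, then $B(M)$ and any bound containing it are read as $+\infty$. Write $B=B(\Sigma)$, $\tilde B=B(\tilde\Sigma)$, $\tilde\mu=\mu(\tilde\Sigma)$, $C_K=\sum_{k\le K}\delta_k^2$ and $D_K=\sum_{k>K}\delta_k^2$. Part (b) below is Theorem 1 of \citet{xw}.

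\begin{theorem}\label{thm:trunc}
Suppose that $\phi_1,\ldots,\phi_p$ are orthonormal in $L_2(\CX)$ and that $|\CL_i\Phi_k|\le\kappa$ for all $i$ and $k$.

\noindent{\rm(a)} With $\eta_0=\lambda_{\max}(A)(1+\tilde\mu^{-2}\|\tilde\Sigma\|_F^2)$ and $\eta_1=n\kappa^2C_K\tilde\mu^{-2}$,
\[
\|\tilde f_0-\hat f_0\|_2^2\le\eta_0\|\bm r\|^2,\qquad
\|\tilde f_1-\hat f_1\|_2^2\le\eta_1\|\bm r\|^2+n\kappa^2\|\bm c\|^2D_K .
\]
{\rm(b)} Consequently,
\begin{align*}
\|\tilde f_0-\hat f_0\|_2^2&\le\zeta_2\|\tilde\Sigma-\Sigma\|_F^2,\\
\|\tilde f_1-\hat f_1\|_2^2&\le\zeta_3\|\tilde\Sigma-\Sigma\|_F^2+n\kappa^2\|\bm c\|^2D_K,\\
\|\tilde f-\hat f\|_2^2&\le2(\zeta_2+\zeta_3)\|\tilde\Sigma-\Sigma\|_F^2+2n\kappa^2\|\bm c\|^2D_K,
\end{align*}
where $\zeta_1=\|Q_2\|_F^6\|Q_2^\top\bm y\|^2$,
$\zeta_2=2\lambda_{\max}(A)(\zeta_1B\tilde B\|\tilde\Sigma\|_F^2+\|\bm c\|^2)$ and
$\zeta_3=n\kappa^2C_K\zeta_1B\tilde B$.
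\end{theorem}

Appendix A deduces the theorem from \eqref{eq:key}. The following remarks are not used in the proof.

\medskip
\noindent\textbf{Remarks:}
\begin{enumerate}
\item The rank of $\tilde\Sigma$ is at most $K$, so $\tilde B=\infty$ whenever $K<n-p$. Part (a) is finite for every $K$, because $\tilde\mu\ge n\lambda$. An intermediate line in the proof of \citet{xw} is finite as well, but it contains the factor $\|Q_2\|_F^6=(n-p)^3$ and two sums over $n-p$ eigenvalues.

\item Part (a) gives a bound with no explicit dependence on $n$. Let $\tau_K=\sum_{k>K}\delta_k$, $\omega^2=\|Q_2^\top\bm y\|^2/n$ and $\theta=\lambda_{\min}(T^\top T/n)$, and note that $\tau_0=\int_{\CX}R_1(x,x)dx<\infty$. Entrywise bounds give $\|\tilde\Sigma\|_F\le n\kappa^2\tau_0$ and $\|\tilde\Sigma-\Sigma\|_F\le n\kappa^2\tau_K$, and Lemma \ref{lem:size} gives $\|\bm c\|^2\le\omega^2/(n\lambda^2)$. Since $\lambda_{\max}(A)=1/(n\theta)$, $C_K\le\tau_0^2$ and $D_K\le\tau_K^2$, we obtain
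\[
\|\tilde f-\hat f\|_2^2\le\frac{2\kappa^2\omega^2}{\lambda^2}
\Big(1+\frac{\kappa^2}{\theta}\Big)\Big(1+\frac{\kappa^4\tau_0^2}{\lambda^2}\Big)\tau_K^2 .
\]

\item The second bound in (a) can be attained. On $[0,1]$ take $p=1$, $\phi_1=1$, $\Phi_k(x)=\sqrt2\cos\{(2k-1)\pi x\}$ with summable $\delta_k$, and $\CL f=(f(0),f(1))^\top$. Then $\kappa=\sqrt2$ and $\CL\Phi_k=\kappa(1,-1)^\top$ for every $k$. The vectors $\bm c$ and $\bm r$ are multiples of $(1,-1)^\top$, and the system $(\tilde\Sigma,\bm r)$ has solution $(\bm r/\tilde\mu,0)$. By \eqref{eq:key}, equality holds for every $K$, $\lambda$ and $\bm y$.
\end{enumerate}

\section{Low Rank Approximation With an Approximate Eigensystem}
\label{sec:approx}

\subsection{A second change of data}

When the eigensystem is not available, \citet{xw} compute it from points $s_1,\ldots,s_N$ in $\CX$. If $\gamma_1\ge\cdots\ge\gamma_K>0$ are the leading eigenvalues of $\{R_1(s_i,s_j)\}$, with orthonormal eigenvectors $(w_{1k},\ldots,w_{Nk})^\top$, they use
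\[
\check\delta_k=\gamma_k/N,\qquad \check\Phi_k=\sqrt N\gamma_k^{-1}\sum_{j=1}^N w_{jk}R_1(\cdot,s_j).
\]
Put $\check\Sigma=\sum_{k\le K}\check\delta_k(\CL\check\Phi_k)(\CL\check\Phi_k)^\top$. As in their proofs, $(\check{\bm c},\check{\bm d})$ and $(\tilde{\bm c},\tilde{\bm d})$ denote the solutions of the systems $(\check\Sigma,\bm y)$ and $(\tilde\Sigma,\bm y)$. The estimate is $\check f=\check f_0+\check f_1$ with
\[
\check f_0=\sum_{\nu=1}^p\check d_\nu\phi_\nu,\qquad
\check f_1=\sum_{k\le K}\check a_k\check\Phi_k,\qquad
\check a_k=\check\delta_k\,\check{\bm c}^\top\CL\check\Phi_k .
\]
Let $\bm r'=(\check\Sigma-\tilde\Sigma)\check{\bm c}$ and $g'=\check f_1-\sum_{k\le K}a_k(\check{\bm c})\Phi_k$. The pair $(\check{\bm c},\check{\bm d})$ also solves the system $(\tilde\Sigma,\bm y-\bm r')$, so $\check f_0=\CS_0(\bm y-\bm r')$ and $\check f_1-g'=\CS_1(\bm y-\bm r')$. Therefore
\begin{equation}
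\tilde f_0-\check f_0=\CS_0\bm r',\qquad \tilde f_1-\check f_1=\CS_1\bm r'-g',
\label{eq:key2}
\end{equation}
with the same maps $\CS_0$ and $\CS_1$ as in \eqref{eq:key}.

\subsection{Error Bounds}

Identity \eqref{eq:key2} yields Theorem 2 of \citet{xw}, which we restate with $\check B=B(\check\Sigma)$.

\begin{theorem}\label{thm:approx}
In addition to the assumptions of Theorem \ref{thm:trunc}, suppose that $|\CL_i\check\Phi_k|\le\kappa'$ for all $i$ and all $k\le K$. Then
\begin{align*}
\|\check f_0-\tilde f_0\|_2^2&\le\zeta_2'\|\check\Sigma-\tilde\Sigma\|_F^2,\\
\|\check f_1-\tilde f_1\|_2^2&\le2e_1+6e_2+6e_3+6\zeta_3'\|\check\Sigma-\tilde\Sigma\|_F^2,\\
\|\check f-\tilde f\|_2^2&\le4e_1+12e_2+12e_3+(12\zeta_3'+2\zeta_2')\|\check\Sigma-\tilde\Sigma\|_F^2,
\end{align*}
where $\zeta_2'=2\lambda_{\max}(A)(\zeta_1\tilde B\check B\|\tilde\Sigma\|_F^2+\|\tilde{\bm c}\|^2)$, $\zeta_3'=n\kappa^2C_K\zeta_1\tilde B\check B$, and
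\begin{gather*}
e_1=n\kappa'^2\|\check{\bm c}\|^2\Big(\sum_{k\le K}\check\delta_k^2\Big)\sum_{k\le K}\|\check\Phi_k-\Phi_k\|_2^2,\\
e_2=\|\check{\bm c}\|^2\sum_{k\le K}\check\delta_k^2\|\CL\check\Phi_k-\CL\Phi_k\|^2,\qquad
e_3=n\kappa^2\|\check{\bm c}\|^2\sum_{k\le K}(\check\delta_k-\delta_k)^2 .
\end{gather*}
\end{theorem}

The proof, in Appendix B, shows that $\zeta_2'$ and $\zeta_3'$ may be replaced by the finite constants $\eta_0\|\check{\bm c}\|^2$ and $\eta_1\|\check{\bm c}\|^2$. It also shows that the term $\|\tilde{\bm c}\|^2$ in $\zeta_2'$ can be dropped.

\begin{thebibliography}{99}

\bibitem[Bach(2026)]{bach}
Bach, P. (2026). Truly optimal low rank thin plate spline smoothing using a truncated Demmler--Reinsch basis. arXiv:2609.30046.

\bibitem[Brezzi(1974)]{brezzi}
Brezzi, F. (1974). On the existence, uniqueness and approximation of saddle-point problems arising from Lagrangian multipliers. \emph{RAIRO Analyse Num\'erique} \textbf{8}, 129--151.

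\bibitem[Buja et~al.(1989)]{buja}
Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. \emph{Annals of Statistics} \textbf{17}, 453--510.

\bibitem[Cochran(1938)]{cochran}
Cochran, W. G. (1938). The omission or addition of an independent variate in multiple linear regression. \emph{Supplement to the Journal of the Royal Statistical Society} \textbf{5}, 171--176.

\bibitem[Cortes et~al.(2010)]{cortes}
Cortes, C., Mohri, M. and Talwalkar, A. (2010). On the impact of kernel approximation on learning accuracy. \emph{Proceedings of the Thirteenth International Conference on Artificial Intelligence and Statistics}, 113--120.

\bibitem[Higham(2002)]{higham}
Higham, N. J. (2002). \emph{Accuracy and Stability of Numerical Algorithms}, 2nd edn. SIAM, Philadelphia.

\bibitem[Kim and Gu(2004)]{kimgu}
Kim, Y.-J. and Gu, C. (2004). Smoothing spline Gaussian regression: more scalable computation via efficient approximation. \emph{Journal of the Royal Statistical Society B} \textbf{66}, 337--356.

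\bibitem[Wahba(1990)]{wahba}
Wahba, G. (1990). \emph{Spline Models for Observational Data}. SIAM, Philadelphia.

\bibitem[Wild et~al.(2021)]{wild}
Wild, V., Kanagawa, M. and Sejdinovic, D. (2021). Connections and equivalences between the Nystr\"om method and sparse variational Gaussian processes. arXiv:2106.01121.

\bibitem[Wood(2003)]{wood}
Wood, S. N. (2003). Thin plate regression splines. \emph{Journal of the Royal Statistical Society B} \textbf{65}, 95--114.

\bibitem[Xu and Wang(2019)]{xw}
Xu, D. and Wang, Y. (2019). Low rank approximation for smoothing spline via eigensystem truncation. arXiv:1911.10434.

\end{thebibliography}

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section*{Appendix A. Proof of Theorem \ref{thm:trunc}}

\begin{lemma}\label{lem:size}
If $(\bm u,\bm v)$ solves the system $(M,\bm z)$ and $\mu=\mu(M)$, then
\[
\|\bm u\|\le\mu^{-1}\|Q_2^\top\bm z\|,\qquad
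\|\bm v\|^2\le\lambda_{\max}(A)(1+\mu^{-2}\|M\|_F^2)\|\bm z\|^2 .
\]
\end{lemma}

\begin{proof}
Since $T^\top\bm u=\bm 0$, the vector $\bm u$ lies in the column space of $Q_2$. Multiplying the first equation in \eqref{eq:system} by $\bm u^\top$ gives the first bound:
\[
\mu\|\bm u\|^2\le\bm u^\top(M+n\lambda I)\bm u=\bm u^\top\bm z\le\|\bm u\|\,\|Q_2^\top\bm z\| .
\]
Multiplying it by $Q_1^\top$ instead, and using the Cauchy--Schwarz inequality, gives
\[
\|T\bm v\|=\|Q_1^\top(\bm z-M\bm u)\|
\le\|Q_1^\top\bm z\|+\mu^{-1}\|M\|_F\|Q_2^\top\bm z\|
\le(1+\mu^{-2}\|M\|_F^2)^{1/2}\|\bm z\| .
\]
The second bound follows because $\|\bm v\|^2=(T\bm v)^\top A(T\bm v)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trunc}]
(a) By the Cauchy--Schwarz inequality, $a_k(\bm u)^2\le n\kappa^2\delta_k^2\|\bm u\|^2$ for every $\bm u$. Orthonormality and Lemma \ref{lem:size} with $M=\tilde\Sigma$ therefore give, for every $\bm z$,
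\begin{equation}
\|\CS_0\bm z\|_2^2\le\eta_0\|\bm z\|^2,\qquad
\|\CS_1\bm z\|_2^2\le\eta_1\|\bm z\|^2,\qquad
\|g\|_2^2\le n\kappa^2\|\bm c\|^2D_K .
\label{eq:S}
\end{equation}
Insert these in \eqref{eq:key}. The functions $\CS_1\bm r$ and $g$ are orthogonal in $L_2$, since they involve disjoint sets of eigenfunctions, and (a) follows.

(b) Lemma \ref{lem:size} and \eqref{eq:mu} give $\|\bm c\|^2\le B\|Q_2^\top\bm y\|^2\le\zeta_1B$ and $\tilde\mu^{-2}\le\tilde B$. Hence $\eta_0\|\bm c\|^2\le\zeta_2$ and $\eta_1\|\bm c\|^2\le\zeta_3$. As $\|\bm r\|\le\|\tilde\Sigma-\Sigma\|_F\|\bm c\|$, the first two bounds follow from (a). The third follows from $\|h_0+h_1\|_2^2\le2\|h_0\|_2^2+2\|h_1\|_2^2$.
\end{proof}

\section*{Appendix B. Proof of Theorem \ref{thm:approx}}

Following \citet{xw}, change one factor at a time to write $g'=g_1+g_2+g_3$, where
\begin{gather*}
g_1=\sum_{k\le K}\check a_k(\check\Phi_k-\Phi_k),\qquad
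g_2=\sum_{k\le K}\check\delta_k\{\check{\bm c}^\top(\CL\check\Phi_k-\CL\Phi_k)\}\Phi_k,\\
g_3=\sum_{k\le K}(\check\delta_k-\delta_k)(\check{\bm c}^\top\CL\Phi_k)\Phi_k .
\end{gather*}
The Cauchy--Schwarz inequality gives $\|g_j\|_2^2\le e_j$. Here we use $\check a_k^2\le n\kappa'^2\check\delta_k^2\|\check{\bm c}\|^2$ for $j=1$, and the orthonormality of the $\Phi_k$ for $j=2,3$. By \eqref{eq:key2}, \eqref{eq:S} and the convexity of $\|\cdot\|_2^2$ with weights $\frac12,\frac16,\frac16,\frac16$,
\[
\|\check f_0-\tilde f_0\|_2^2\le\eta_0\|\bm r'\|^2,\qquad
\|\check f_1-\tilde f_1\|_2^2\le2e_1+6e_2+6e_3+6\eta_1\|\bm r'\|^2,
\]
where $\|\bm r'\|\le\|\check\Sigma-\tilde\Sigma\|_F\|\check{\bm c}\|$.

To compare the constants, we may assume that $\tilde B$ and $\check B$ are finite. Lemma \ref{lem:size} and \eqref{eq:mu} give $\|\check{\bm c}\|^2\le\zeta_1\check B$, so $\eta_1\|\check{\bm c}\|^2\le\zeta_3'$. No eigenvalue of $Q_2^\top\tilde\Sigma Q_2$ exceeds $\|\tilde\Sigma\|_F$, so $1\le\tilde B\|\tilde\Sigma\|_F^2$ and
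\[
\eta_0\|\check{\bm c}\|^2\le2\lambda_{\max}(A)\,\zeta_1\tilde B\check B\|\tilde\Sigma\|_F^2\le\zeta_2' .
\]
This proves the first two bounds, and twice their sum gives the third. \qed

\end{document}
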